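# OPTIMAL CLASSIFICATION IN POLYNOMIAL TIME FOR STABLE HYBRID SYSTEMS WITH MANY WELL-SEPARATED MODES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study piecewise affine and switched systems with an observed $n$-dimensional state, an unknown number of modes and an arbitrary hidden causal switching law. We assume uniform stability, well-conditioned Gaussian process noise and bounded offsets, and that each mode is active at least a fraction $\alpha$ of the time. The signal-to-noise ratio $\Gamma$ is the least Frobenius distance between mode matrices, divided by the disturbance level averaged over one dwell time. For $\Gamma$ above a polylogarithmic threshold, we prove that coupled local regression followed by single-linkage clustering finds the number of modes from one trajectory and then misclassifies none of the later data. Up to polynomial factors, the cost is $n^{O(1+\log(1/\alpha)/\log\Gamma)}$. This is polynomial when $\Gamma$ is also at least a fixed positive power of $n$ or of $1/\alpha$, even if the mode changes at every step. For randomized state-dependent switching with no dwell time, and a number of modes up to a small power of $n$, we prove a statistical query lower bound with an exponent of the same order.

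**Keywords:** Piecewise affine systems, hybrid systems, identification, clustering, semidefinite programming.

## 1. INTRODUCTION

This paper deals with the identification, from one trajectory, of the hybrid system

$$x(t+1)=A_{q(t)}x(t)+v(t)+G_{q(t)}\xi(t),\qquad x(0)=0. \tag{1}$$

Only the state $x(t)\in\mathbb R^n$, $n\ge2$, is observed. The mode $q(t)\in\{1,\dots,\bar s\}$, the matrices and the number $\bar s$ are unknown. The processes $x,q,v$ are adapted to a filtration $(\mathcal G_t)$. The noise $\xi(t)\sim N(0,I)$ is $\mathcal G_{t+1}$-measurable and independent of $\mathcal G_t$.

A Piece-Wise Affine (PWA) system is obtained when $q(t)$ is the index of the region containing $x(t)$ and $v(t)$ is the offset of that region. The term $v(t)$ may also contain bounded adversarial noise, and white Gaussian inputs can be included in the state.

Following (Ferrari-Trecate and Muselli, 2003), we call a classification *optimal* if it finds $\bar s$ and attributes no datapoint $(x(t),x(t+1))$ to a wrong mode, although it may neglect some. Those authors build on (Ferrari-Trecate *et al.*, 2003). They fit a Local Parameter Vector (LPV) to each Local Dataset (LD) of $c>n+1$ neighboring points, and show that single-linkage clustering of the LPVs is optimal for small enough noise. This requires many *pure* LDs, that is, LDs generated by one mode. In high dimension, neighbors in space are far apart, while neighbors in time give pure LDs only if modes last longer than $n$ steps. Noise forces $c$ to be larger still. We ask how small the LDs can be if the computation is to remain polynomial in both $n$ and $\bar s$.

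Other approaches leave this question open. Exact PWA regression is NP-hard (Lauer, 2015), and the algebraic method of (Vidal *et al.*, 2003) uses polynomials of degree $\bar s$. The single-trajectory guarantees of (Block *et al.*, 2023) need an optimization oracle, and those of (Wang and Tyagi, 2026) need observed modes. Mixtures of regressions can be learned in polynomial time when the regressors are Gaussian and independent of the mode (Cao *et al.*, 2027), which excludes switching on regions. Mixtures of linear systems can be learned from separate single-mode trajectories (Chen and Poor, 2022).

The closest results concern regression from batches, of which a fraction $\alpha$ is genuine. Batches of size about $1/\alpha$ suffice (Das *et al.*, 2023), and so does any fixed power of $1/\alpha$ (Diakonikolas *et al.*, 2025b). There the genuine samples are independent and identically distributed. In (1), the mode reacts to past noise, and the law of the regressor depends on the whole hidden mode history.

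We keep the scheme of local regression and clustering (Section 2), but compute all the LPVs jointly. For stable systems with well-conditioned noise and bounded $v$, Section 3 shows that most pure LDs then receive an LPV whose error does not depend on $n$, even for $c=1$. Section 4 derives optimal classification for well-separated, frequently active modes. Section 5 gives the lower bound.

The joint program extends that of (Charikar *et al.*, 2017), which gives each datapoint its own parameter, confines the parameters to a penalized ellipsoid and recenters repeatedly. The use of higher moments to trade separation for time comes from (Hopkins and Li, 2018; Kothari *et al.*, 2018; Diakonikolas *et al.*, 2018), where the data are independent. The view of pseudo-moments as norms appears in (Diakonikolas *et al.*, 2025a). The new ingredients are a relaxation that needs no model of the regressor covariance, moment bounds valid under feedback switching, and a lower bound that uses no outliers.

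We write $|\cdot|$ for the Euclidean norm, which on matrices is the Frobenius norm, and $\|\cdot\|$ for the operator norm. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

## 2. THE CLASSIFICATION ALGORITHM

The method has three steps. The first two use the datapoints $t=1,\dots,N$, where $N=Bc$. The values of $c,B,\varepsilon,\ell,\tau$ are given in Sections 3 and 4.

**1. Local regression.** For $b=1,\dots,B$, the $b$-th LD consists of the datapoints with $(b-1)c<t\le bc$. Algorithm 1 assigns to it an LPV $\hat A_b\in\mathbb R^{n\times n}$. When $c=1$, every LD is pure.

**2. Clustering.** If $c=1$, all LPVs are *retained*. If $c>1$, $\hat A_b$ is retained when $b<B$ and $|\hat A_b-\hat A_{b+1}|\le2\varepsilon$.

*Discrimination rule:* a retained LPV is accepted if at least $\alpha B/10$ retained LPVs, counted with multiplicity, lie within distance $2\varepsilon$ of it.

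As in (Chaudhuri and Dasgupta, 2010), this pruning precedes the linkage. Accepted LPVs at distance at most $\ell$ are linked. The connected components are the estimated modes, and we pick one representative LPV from each.

**3. Classification.** The times $N+\tau<t\le T$ are cut into windows of length $c$. Each window is labeled with the representative $\hat A$ that minimizes $\sum_t|x(t+1)-\hat Ax(t)|^2$ over the window. If $c=1$, the label is final. If $c>1$, a window is neglected unless both its neighbors carry the same label as it does.

## 3. COUPLED LOCAL REGRESSION

**Assumption 1.** There are known $L\ge2$ and $\beta\in[0,L]$ such that, with $\rho=1-1/L$, almost surely and for all $q,t,j$,

$$\|A_q\|\le L,\quad I\preceq G_qG_q^T\preceq L^2I,\quad |v(t)|\le\beta,\quad \|A_{q(t+j-1)}\cdots A_{q(t)}\|\le L\rho^j .$$

A short LD can be fitted perfectly by many matrices. To prevent this, we confine all the local fits to one convex set that is thin in most directions.

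**Definition 1.** Let $\vartheta$ be an indeterminate in a Euclidean space $V$. A *gauge of order $d$* is a linear functional $Y$ on the forms of degree $2d$ in $\vartheta$ that is nonnegative on squares. Its *mass* is $|Y|=Y(|\vartheta|^{2d})$, and we put

$$\|z\|_Y=Y\big(\langle\vartheta,z\rangle^{2d}\big)^{1/2d}.$$

The gauge *covers* $\theta\in V$ if there is a linear functional $\mu$ on the polynomials of degree at most $2d$, nonnegative on squares, such that $\mu(1)=1$, $\mu(\vartheta)=\theta$, and $Y-\mu$ is a gauge.

These conditions are linear matrix inequalities of size at most $(1+\dim V)^d$. Evaluation at $\theta$ is a gauge of mass $|\theta|^{2d}$ that covers $\theta$. Adding a gauge to $Y$ preserves covering.

Fix an integer $d\ge1$, a bound $s\ge\bar s$, and $\eta,\delta\in(0,1/2)$. Put

$$\sigma=\beta+c^{-1/2},\qquad \varepsilon=C_0L^{12}d^3\log(2s)\,(s/\eta)^{3/d}\,\sigma. \tag{2}$$

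Let $\kappa_d=CL^5d^{3/2}\sqrt{\log 2s}$ be the constant of Lemma 2 below, and let $\kappa=3\kappa_d$. In the algorithm, $V$ is the space of pairs $(D,S)$ of $n\times n$ matrices with $S$ symmetric.

**Algorithm 1.** Set all $\hat A_b=0$. Let $R$ be the least number $2^j\varepsilon$, $j\ge0$, that is at least $L\sqrt n$. While $R>\varepsilon$, perform the following round.

1. Put
$$\eta_R=\frac{\eta}{20}\Big(\frac\varepsilon R\Big)^{1/3},\quad X=\frac{2s^2}{\eta_R^2},\quad H=2X\kappa^2R^2,\quad \lambda=\frac{R^2}{200X(3LR)^{2d}}.$$
Define the gain of the $b$-th LD by the following sum over its times:
$$\gamma_b(D,S)=\frac1c\sum_t\Big(2\big\langle x(t+1)-\hat A_bx(t),\,Dx(t)\big\rangle-x(t)^TSx(t)\Big).$$

2. Maximize
$$\frac1B\sum_b\min\{\gamma_b(\theta_b),H\}-\lambda|Y| \tag{3}$$
over gauges $Y$ of order $d$ and points $\theta_b=(D_b,S_b)$ covered by $Y$, subject to $S_b\succeq D_b^TD_b$. Any feasible point whose value is nonnegative and within $\eta_RR^2/200$ of the supremum will do.

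3. Let $A'_b$ be the Euclidean projection of $\hat A_b+D_b$ on $\{A:\|A\|\le L\}$.

4. While some $A'_b$ has at least $\eta_RB/s$ unmarked matrices $A'_{b'}$ within distance $R/4$, mark them and set $\hat A_{b'}=A'_b$ for each. Set $\hat A_{b'}=0$ for those left unmarked. Halve $R$.

Problem (3) is a semidefinite program. The origin has value zero, so the search can be limited to $|Y|\le H/\lambda$. There are $O(\log(nc))$ rounds. In the usual real-number model, the total cost is polynomial in $N,n^d,L,s$ and $1/\eta$.

We first collect the properties of gauges. For a random vector $Z$, write $[Z]_Y=(\mathbb E\|Z\|_Y^{2d})^{1/2d}$.

**Lemma 1.** Let $Y$ be a gauge of order $d$.

(i) $\|\cdot\|_Y$ is a seminorm. If $Y$ covers $\theta$, then $|\langle\theta,z\rangle|\le\|z\|_Y$ for all $z$.

(ii) For a linear map $M$ into $V$, $z\mapsto\|Mz\|_Y$ is the seminorm of a gauge of mass at most $\|M\|^{2d}|Y|$. In particular, $\|z\|_Y\le|Y|^{1/2d}|z|$.

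(iii) A standard Gaussian $g\in V$ satisfies $[g]_Y\le\sqrt{2d}\,|Y|^{1/2d}$.

(iv) If $V=\mathbb R^{n\times n}$, there is a gauge $Y'$ on $\mathbb R^n$ with $|Y'|\le|Y|$ such that $[wx^T]_Y\le a\sqrt{2d}\,\|x\|_{Y'}$ for all $x$ and all centered Gaussian $w$ with covariance at most $a^2I$.

(v) Martingale differences $Z_t$ satisfy $[\sum_tZ_t]_Y^2\le2d\sum_t[Z_t]_Y^2$.

*Proof.* We use the fact that nonnegative univariate polynomials and nonnegative binary forms are sums of squares.

(i) Let $p(z)=\|z\|_Y^{2d}$. Its second derivative in the direction $k$ is $2d(2d-1)Y(\langle\vartheta,z\rangle^{2d-2}\langle\vartheta,k\rangle^2)$. For $u>0$, the binary form $(d-1)ua^{2d}+u^{1-d}b^{2d}-d\,a^{2d-2}b^2$ is nonnegative. Applying $Y$ and optimizing over $u$ gives

$$0\le\partial_k^2p(z)\le2d(2d-1)\|z\|_Y^{2d-2}\|k\|_Y^2. \tag{4}$$

So $p$ is convex, even and homogeneous, and $p^{1/2d}$ is a seminorm. The function $a^{2d}$ lies above its tangent at $a=\langle\theta,z\rangle$. Hence $\langle\theta,z\rangle^{2d}\le\mu(\langle\vartheta,z\rangle^{2d})\le p(z)$.

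(ii) Use the gauge $f\mapsto Y(f(M^T\vartheta))$. The form $\|M\|^{2d}|\vartheta|^{2d}-|M^T\vartheta|^{2d}$ is a positive semidefinite quadratic form in $\vartheta^{\otimes d}$, hence a sum of squares.

(iii) This follows from $\mathbb E\langle\vartheta,g\rangle^{2d}=(2d-1)!!\,|\vartheta|^{2d}$.

(iv) Put $Y'(f)=(2d)^{-d}\,\mathbb E\,Y(f(\vartheta^Tg))$ with $g\sim N(0,I_n)$. Then $[gx^T]_Y=\sqrt{2d}\,\|x\|_{Y'}$. The vector $ag$ has the law of $w$ plus an independent centered Gaussian, so Jensen's inequality gives the stated bound.

It remains to bound the mass. By Wick's formula, $\mathbb E|\vartheta^Tg|^{2d}$ is a sum of $(2d-1)!!$ contractions of $2d$ copies of $\vartheta$. In each of them, the row indices and the column indices are paired by two perfect matchings. The union of two perfect matchings is bipartite. So each contraction equals $\langle U,\Pi U\rangle$, with $U=\vartheta^{\otimes d}$ and $\Pi$ a permutation matrix. Since $|U|^2-\langle U,\Pi U\rangle=\frac12|U-\Pi U|^2$, we get $|Y'|\le|Y|$.

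(v) This is the standard argument for smooth norms; compare (Pinelis, 1994). Let $\mathbb E[K\mid Z]=0$, let $e>0$, and put $\phi(u)=(e+\mathbb Ep(Z+uK))^{1/d}$. Then $\phi'(0)=0$. By (4), concavity of the $d$-th root and Hölder's inequality, $\phi''\le2(2d-1)[K]_Y^2$. Letting $e\to0$ gives $[Z+K]_Y^2\le[Z]_Y^2+(2d-1)[K]_Y^2$. Now iterate. □

Next we bound the noise. Put $w(t)=G_{q(t)}\xi(t)$. For a window of $c$ consecutive positive times, define

$$\Sigma=\frac1c\sum_tx(t)x(t)^T,\qquad E=\frac1c\sum_t\big(v(t)+w(t)\big)x(t)^T,$$

$$F=\frac1c\sum_t\Big(x(t)x(t)^T-\mathbb E\big[x(t)x(t)^T\mid\mathcal G_{t-1}\big]\Big).$$

A subscript $b$ refers to the $b$-th LD. Since $G_qG_q^T\succeq I$,

$$\Sigma\succeq I+F. \tag{5}$$

**Lemma 2.** Let Assumption 1 hold. Consider a window starting at $t_1>t_0\ge0$, and put $\zeta=\rho^{t_1-t_0}|x(t_0)|$. Conditionally on $\mathcal G_{t_0}$, for any order $d$, any gauges of mass at most one and any $t$ in the window,

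$$[x(t)]_Y\le\kappa_d(1+\zeta),\qquad [E]_Y,\ [F]_Y\le\kappa_d(1+\zeta)\sigma .$$

*Proof.* Unroll (1) back to $t_0$. The initial state contributes a vector of length at most $L\zeta$. The terms in $v$ contribute at most $L^3$.

The noise $\xi(t-j)$ is multiplied by a matrix that depends on later modes, and hence on the noise itself. However, this matrix belongs to a deterministic set of at most $s^j$ matrices $M$ with $\|M\|\le L^2\rho^{j-1}$. By Lemma 1(ii) and (iii), each function $\|M\xi\|_Y$ is $\|M\|$-Lipschitz in $\xi$ and has mean at most $\|M\|\sqrt{2d}$. By Gaussian concentration, their maximum has $L^{2d}$ norm at most $CL^2\rho^{j-1}(\sqrt d+\sqrt{j\log s})$. Summing over $j$ gives

$$[x(t)]_Y\le K:=CL^4\sqrt{d\log2s}\,(1+\zeta).$$

The same bound holds for the $\mathcal G_{t-1}$-measurable vector $m(t)=x(t)-w(t-1)$.

Lemma 1(iv), applied conditionally on $\mathcal G_t$, gives $[w(t)x(t)^T]_Y\le L\sqrt{2d}\,K$. Applying it to $v(t)$ times a scalar Gaussian gives $[v(t)x(t)^T]_Y\le\beta\sqrt{2d}\,K$. The matrices $w(t)x(t)^T$ are martingale differences, so Lemma 1(v) yields $[E]_Y\le CLdK\sigma$.

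With $m=m(t)$ and $w=w(t-1)$, the martingale differences that form $F$ are

$$wm^T+mw^T+\big(ww^T-\mathbb E[ww^T\mid\mathcal G_{t-1}]\big).$$

The first two terms are bounded as above, using Lemma 1(ii) for the transpose. For the third, Jensen's inequality lets us replace the conditional mean by $w'w'^T$, where $w'$ is a conditionally independent copy of $w$. We have $ww^T-w'w'^T=w_+w_-^T+w_-w_+^T$, where $w_\pm=(w\pm w')/\sqrt2$ are conditionally independent Gaussians with covariance at most $L^2I$. By Lemma 1(ii)–(iv), this term contributes at most $4L^2d$. Lemma 1(v) now gives $[F]_Y\le CLdK/\sqrt c$. □

The gauge found in (3) depends on the data, so we need a bound that holds for all gauges at once. Put $\tau=\lceil L\log(20n\kappa_d/\delta)\rceil$.

**Lemma 3.** Let Assumption 1 hold and $B\ge n^{C_0d}(Ls/\delta)^2$. With probability at least $1-\delta/2$, we have $\|\frac1B\sum_b\Sigma_b\|\le\kappa^2$ and, for all gauges of order $d$ and mass at most one,

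$$\frac1B\sum_b\|E_b\|_Y^{2d}\le(\kappa\sigma)^{2d},\qquad\frac1B\sum_b\|F_b\|_Y^{2d}\le(\kappa\sigma)^{2d}.$$

*Proof.* Let $t_b=\max\{0,(b-1)c+1-\tau\}$ and $\zeta_b=\rho^\tau|x(t_b)|$. Regard $E_b$ as a vector and put

$$Z_b=E_b^{\otimes2d},\qquad \bar Z_b=\mathbb E[Z_b\mid\mathcal G_{t_b}].$$

Then $\|E_b\|_Y^{2d}=\langle\mathbf Y,Z_b\rangle$ with $\mathbf Y=Y(\vartheta^{\otimes2d})$. As a square matrix, $\mathbf Y$ is positive semidefinite with trace at most one, so its Frobenius norm is at most one.

Apply Lemma 2 with $t_0=0$ to each coordinate, at orders $d$ and $2d$. This gives

$$\mathbb E\zeta_b^{2d}\le\delta/20,\qquad\mathbb E|E_b|^{4d}\le(Cn\kappa_d\sigma)^{4d}.$$

Except with probability $\delta/20$, the average of $\zeta_b^{2d}$ is therefore at most one. In that case Lemma 2 with $t_0=t_b$ bounds the average of $\langle\mathbf Y,\bar Z_b\rangle$ by $(2\kappa_d\sigma)^{2d}$, for every $Y$.

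The differences $Z_b-\bar Z_b$ are orthogonal in $L^2$ when their indices differ by more than $\tau$. Hence

$$\mathbb E\Big|\frac1B\sum_b(Z_b-\bar Z_b)\Big|^2\le\frac{2\tau+1}{B}(Cn\kappa_d\sigma)^{4d}\le\frac\delta{10}(\kappa_d\sigma)^{4d}.$$

Except with probability $\delta/10$, this average has norm at most $(\kappa_d\sigma)^{2d}$. Since $2^{2d}+1\le3^{2d}$, the claim for $E_b$ follows.

The proof for $F_b$ is identical. For $\Sigma_b$, repeat the argument at order one, with the vectors $x(1),\dots,x(N)$ in place of the $E_b$. The failure probabilities add up to less than $\delta/2$. □

**Theorem 1.** Let Assumption 1 hold, and let $s\ge\bar s$ and $B\ge n^{C_0d}(Ls/\delta)^2$. With probability at least $1-\delta/2$, all but at most $\eta B$ of the pure LDs receive an LPV within distance $\varepsilon$ of the matrix of their mode, where $\varepsilon$ is given by (2).

*Proof.* We work on the event of Lemma 3. Call a pure LD of mode $q$ *good at radius $R$* if $|\hat A_b-A_q|\le R$. Initially all pure LDs are good. We show that after the round at radius $R$, all but $5\eta_RB$ of the good LDs are good at radius $R/2$. This suffices, because $5\sum_R\eta_R\le\frac\eta4\sum_{j\ge1}2^{-j/3}\le\eta$.

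*The true parameters have a small gauge.* By step 4 of the previous round, the $\hat A_b$ take at most $1+s/\eta_{2R}\le2s/\eta_R$ values, all of operator norm at most $L$. For a good LD, put

$$D_b^*=A_q-\hat A_b,\qquad \theta_b^*=(D_b^*,D_b^{*T}D_b^*).$$

These points take at most $\eta_RX$ values. They satisfy $\|D^*_b\|\le2L$ and $|\theta^*_b|\le3LR$. Let $Y^*$ be the sum of the evaluations at these values. Then $\lambda|Y^*|\le\eta_RR^2/200$.

Let $(Y,\theta_b)$ be the computed solution of (3). Since $|Y|\le H/\lambda$, the gauge $\bar Y=Y+Y^*$ satisfies

$$|\bar Y|^{1/2d}\le3LR\,(401X^2\kappa^2)^{1/2d}\le63L\kappa RX^{1/d}. \tag{6}$$

It covers every $\theta_b$ and every $\theta_b^*$.

*Most fits are as good as the true ones.* Replace $Y$ by $\bar Y$, and replace $\theta_b$ by $\theta_b^*$ for each good LD whose gain this increases. The result is feasible for (3). Near-optimality therefore gives

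$$\frac1B\sum_{b\text{ good}}\Big(\min\{\gamma_b(\theta_b^*),H\}-\min\{\gamma_b(\theta_b),H\}\Big)_+\le\frac{\eta_RR^2}{100}.$$

So all but $\eta_RB$ good LDs satisfy

$$\min\{\gamma_b(\theta_b^*),H\}-\gamma_b(\theta_b)\le R^2/100. \tag{7}$$

*Most fits cannot exploit the noise.* Put $z_b=(2E_b,0)$ and $z'_b=(2D_b^*F_b,-F_b)$. The first is the image of $E_b$ under a map of norm 2. The second is the image of $F_b$ under one of at most $\eta_RX$ maps of norm at most $5L$.

Apply Lemma 1(ii) to $\bar Y$ and each of these maps, then Lemma 3 and Markov's inequality. Each map excludes at most $B/X$ LDs. Thus all but $2\eta_RB$ good LDs satisfy

$$\|z_b\|_{\bar Y}+\|z'_b\|_{\bar Y}\le6L\,|\bar Y|^{1/2d}X^{1/2d}\kappa\sigma\le R^2/400. \tag{8}$$

The last inequality uses (6), the bound $X^{3/2d}\le C(s/\eta)^{3/d}R/\varepsilon$, and (2) with $C_0$ large.

*The cap $H$ is inactive at most true parameters.* For a good LD,

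$$\gamma_b(D,S)=2\langle D,D_b^*\Sigma_b+E_b\rangle-\langle S,\Sigma_b\rangle. \tag{9}$$

In particular, $\gamma_b(\theta_b^*)=\langle D_b^{*T}D_b^*,\Sigma_b\rangle+\langle\theta_b^*,z_b\rangle$. For each possible value $D$ of $D_b^*$, the average of $\langle D^TD,\Sigma_b\rangle$ over all $b$ is at most $\kappa^2R^2$. So the first term is at most $X\kappa^2R^2$ for all but $\eta_RB$ good LDs. If (8) also holds, then $\gamma_b(\theta_b^*)\le H$.

*Conclusion.* Fix a good LD outside these $4\eta_RB$ exceptions, and put

$$Q=S_b-D_b^TD_b^*-D_b^{*T}D_b+D_b^{*T}D_b^*\ \succeq\ (D_b-D_b^*)^T(D_b-D_b^*).$$

By (9), $\gamma_b(\theta_b^*)-\gamma_b(\theta_b)=\langle Q,\Sigma_b\rangle-2\langle D_b-D_b^*,E_b\rangle$. Using (5), then (7), (8) and Lemma 1(i),

$$\begin{aligned}|D_b-D_b^*|^2&\le\operatorname{tr}Q\le\langle Q,\Sigma_b\rangle-\langle Q,F_b\rangle\\&=\gamma_b(\theta_b^*)-\gamma_b(\theta_b)+\langle\theta_b-\theta_b^*,z_b+z_b'\rangle\\&\le\frac{R^2}{100}+\frac{R^2}{200}<\frac{R^2}{64}.\end{aligned}$$

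The projection in step 3 does not increase the distance to $A_q$, so $|A_b'-A_q|\le R/8$.

For each mode, these matrices lie within $R/4$ of one another. Hence step 4 leaves fewer than $\eta_RB/s$ of them unmarked. Each marked one receives an LPV within $R/4+R/8<R/2$ of $A_q$. □

Theorem 1 assumes nothing about the mixed LDs, which may be the majority. Separate least squares would need $c\ge n$, and its Frobenius error would typically be of order $n/\sqrt c$. In (2) the factor $n$ has been replaced by an arbitrarily small power of $s/\eta$.

## 4. OPTIMAL CLASSIFICATION

To pass from accurate LPVs to clusters, the modes must be distinguishable.

**Assumption 2.** There are known $\Delta>0$ and $h\ge1$ such that $|A_q-A_{q'}|\ge\Delta$ for $q\ne q'$, and any two switches are at least $h$ steps apart.

The value $h=1$ puts no restriction on the switching, and is the one to use for PWA systems. The signal-to-noise ratio is

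$$\Gamma=\frac{\Delta}{\beta+h^{-1/2}}.$$

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\alpha,\delta\in(0,1/2)$, and suppose that $\Gamma\ge(L\log(2/\alpha))^{C_1}$. Run the method of Section 2 with $s=1/\alpha$, $\eta=\alpha/100$, $\ell=\Delta/2$ and

$$c=\max\{1,\lfloor h/8\rfloor\},\qquad d=\Big\lceil\frac{24\log(2/\alpha)}{\log\Gamma}\Big\rceil,\qquad B=\Big\lceil n^{C_0d}\Big(\frac{L}{\alpha\delta}\Big)^2\Big\rceil .$$

Steps 1 and 2 take time polynomial in $N=Bc$. Outside an event of probability at most $\delta$, the following hold whenever each mode is active at $\alpha N$ or more of the times $1,\dots,N$.

(1) There are exactly $\bar s$ clusters. Up to relabeling, the $q$-th representative is within $\Delta/\sqrt\Gamma$ of $A_q$.

(2) If also $\Gamma\ge\big(L\log\frac{T}{\alpha\delta}\big)^{C_1}$, step 3 attributes no datapoint to a wrong mode. If $c=1$, it classifies every datapoint with $N+\tau<t\le T$. If $c>1$, it neglects only those within $h/4$ steps of a switch or of an end of this interval.

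*Proof.* We may assume $\bar s\le1/\alpha$, since otherwise the condition on the modes never holds. We have $\sigma\le4\Delta/\Gamma$, $d\le C\log(2/\alpha)$ and $\alpha^{-6/d}\le\Gamma^{1/4}$. For large $C_1$, (2) therefore gives $5\varepsilon\le\Delta/\sqrt\Gamma<\Delta/4$.

We work on the event of Theorem 1. Call an LD *accurate* if it is pure and its LPV is within $\varepsilon$ of the matrix of its mode. We claim the following.

(a) Each mode has at least $\alpha B/5$ accurate LDs whose LPVs are retained.

(b) All but $\alpha B/50$ retained LPVs are within $3\varepsilon$ of some $A_q$.

For $c=1$, both are immediate. Let $c>1$. A run of one mode of length $k\ge4c$ contains at least $k/c-3\ge k/(4c)$ pairs of adjacent pure LDs. Only the first and last runs can be shorter than $4c$. So each mode has at least $\alpha B/4-2-2\eta B\ge\alpha B/5$ pairs of adjacent accurate LDs, which proves (a).

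Of two adjacent LDs, at least one is pure. If that one is accurate and the two LPVs are within $2\varepsilon$, both are within $3\varepsilon$ of a mode matrix. This leaves at most $2\eta B$ exceptions, which proves (b).

By (a), each mode has an accepted LPV within $\varepsilon$ of its matrix. By (b), every accepted LPV is within $5\varepsilon$ of some $A_q$. Hence any threshold in $[10\varepsilon,\Delta-10\varepsilon)$ produces one cluster per mode, and point 1 follows.

For point 2, condition on $\mathcal G_{N+1}$, which fixes the representatives. As in Lemma 3, $\rho^\tau|x(N+1)|\le1$ except with probability $\delta/20$. Put $d'=\lceil\log(6sT/\delta)\rceil$ and $\kappa'=2e\,\kappa_{d'}$.

Let $D$ be the difference between a representative and a mode matrix. Then $|D^TD|\le2L|D|$. Apply Lemma 2 at order $d'$ to evaluation gauges. By Markov's inequality, each of the bounds

$$|\langle D,E\rangle|\le\kappa'\sigma|D|,\qquad|\langle D^TD,F\rangle|\le2L\kappa'\sigma|D|,\qquad\langle D^TD,\Sigma\rangle\le\kappa'^2|D|^2$$

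fails on a given window with probability at most $e^{-2d'}$. For the third bound, sum over the times and the rows of $D$ using the triangle inequality in $L^{d'}$. The total failure probability is at most $3s^2Te^{-2d'}\le\delta/12$.

Consider a pure window of mode $q$. The mean squared residual of $A_q+D$ exceeds that of $A_q$ by $\langle D^TD,\Sigma\rangle-2\langle D,E\rangle$. For the correct representative, $|D|\le5\varepsilon$, and the excess is at most $35\kappa'^2\varepsilon^2$ because $\sigma\le\varepsilon$.

For any other representative, $|D|\ge\Delta/2$. The additional hypothesis gives $\Delta\ge20L\kappa'\varepsilon$. By (5), the excess is then at least

$$|D|^2-3L\kappa'\sigma|D|\ge\Delta^2/8>35\kappa'^2\varepsilon^2 .$$

So every pure window is labeled correctly, which settles the case $c=1$.

For $c>1$, the two neighbors of a mixed window are pure and belong to different modes, so the mixed window is neglected. A time more than $2c$ steps away from every switch and from both ends lies in the middle one of three pure windows of the same mode, and is classified. □

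We comment on three regimes, with $L$ and $\delta$ fixed and the hypotheses of Theorem 2 in force.

*No dwell time.* Let $h=1$ and $\Delta\ge n^\nu$ for a fixed $\nu>0$. Then $n^d\le n(2/\alpha)^{O(1/\nu)}$, so the cost is $(n/\alpha)^{O(1+1/\nu)}$, whatever the shape of the regions. Matrices with entries of size $n^{-1/2}$ that differ by that amount in a fixed fraction of their entries have $\Delta\asymp\sqrt n$. After time $N+\tau$ the mode sequence is recovered exactly, so parameters and regions can be estimated from those data as if the mode were measured.

*Short dwell time.* Let $\beta=0$ and let $\Delta$ be fixed. A dwell time $h=\alpha^{-\nu}$ gives $d=O(1+1/\nu)$. The cost is again polynomial, and $h$ does not depend on $n$.

*Weak separation.* If $\Gamma$ is only polylogarithmic, the cost is $n^{O(\log(1/\alpha))}$ up to polynomial factors.

## 5. EXAMPLE

We now construct systems which show that the exponent $\log(1/\alpha)/\log\Gamma$ is needed in the statistical query model. The state is $(u,y)\in\mathbb R^n\times\mathbb R^r$. The component $u(t)$ is standard white noise, and

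$$y(t+1)=\begin{cases}U_qu(t)+\xi'(t)&\text{in mode }q=1,\dots,s,\\ \sqrt2\,\xi'(t)&\text{in mode }0,\end{cases} \tag{10}$$

where $\xi'$ is an independent standard white noise. The $r\times n$ blocks $U_q$ stack into a matrix $U$ with orthonormal rows. The mode is drawn with probabilities $\pi_q(Uu(t))$. Assumptions 1 and 2 hold with $L=2$, $\beta=0$, $h=1$ and $\Gamma=\Delta=\sqrt r$.

The pairs $(u(t),y(t+1))$, $t\ge1$, are independent and identically distributed. A *statistical query* of tolerance $\omega$ returns the mean of a chosen function $\psi(u,y)\in[-1,1]$ of such a pair, with an adversarial error of at most $\omega$. It models an average over about $\omega^{-2}$ samples.

**Theorem 3.** Let $n$ exceed an absolute constant. Let $r,d$ be positive integers with $r\ge\log n$ and $r^{10d+1}\le n^{1/20}$, and put $s=r^{10d}$. There are switching probabilities $\pi_q\ge1/(4s)$ with the following property. No algorithm making at most $\exp(n^{1/4})$ queries of tolerance $3n^{-d/12}$ can distinguish, with probability $2/3$ for every $U$, system (10) from the system that has mode 0 only.

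Here $d=\log s/(20\log\Gamma)$, so even counting the modes requires the accuracy of $n^{\Omega(\log s/\log\Gamma)}$ samples or superpolynomially many queries. The passage from matched moments to a lower bound follows (Feldman *et al.*, 2017; Diakonikolas *et al.*, 2017). The task is to match the moments using the switching law alone.

*Proof.* Let $z=Uu=(z_1,\dots,z_s)$. Its blocks are independent standard Gaussians in $\mathbb R^r$. The hypotheses imply $d\le r$. In this proof, $\|\cdot\|_p$ is the $L^p$ norm.

*The switching law.* Let $(\chi_a)$ be the orthonormal Hermite polynomials on $\mathbb R^r$ of degrees $1,\dots,d$. There are at most $(2r)^d$ of them. Put $K(z_q,z_i)=\sum_a\chi_a(z_q)\chi_a(z_i)$ and

$$g_q(z)=\sum_{j=0}^dk_j\sum_{\substack{J\subset\{1,\dots,s\}\setminus\{q\}\\|J|=j}}\ \prod_{i\in J}K(z_q,z_i),\qquad k_j=(-1)^j\binom{s-1}j^{-1}.$$

Then $\mathbb E[g_q\mid z_q]=1$. Let $\chi(z)=\prod_{i\in J}\chi_{a_i}(z_i)$ with $1\le|J|=j\le d$. In $g_q\chi$, integration over the blocks other than $z_q$ removes every term except the one indexed by $J\setminus\{q\}$. Hence, for bounded $\varphi$,

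$$\sum_{q=1}^s\mathbb E[g_q\,\chi\,\varphi(z_q)]=\big((s-j)k_j+jk_{j-1}\big)\,\mathbb E\Big[\varphi(z_1)\prod_{i\in J}\chi_{a_i}(z_1)\Big]=0. \tag{11}$$

We use Gaussian hypercontractivity: $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for a polynomial $f$ of degree at most $k$ and $p\ge2$. Given $z_q$, the products in $g_q$ are orthogonal. So for $j\ge1$ the $j$-th term has second moment

$$\binom{s-1}j^{-1}\mathbb EK(z_1,z_1)^j\le r^{-8dj}\big((2r)^d(2j)^d\big)^j\le r^{-4dj}.$$

Its degree is at most $2dj$, so its $L^r$ norm is at most $r^{-dj}$. Thus $\|g_q-1\|_r\le2r^{-d}$. The event $\Omega=\{\max_q|g_q-1|\le1/2\}$ therefore fails with probability at most $s(4r^{-d})^r\le n^{-2d}$.

For $q\ge1$, put $\tilde\pi_q=g_q/(2s)$. Let $\pi_q=\tilde\pi_q$ on $\Omega$ and $\pi_q=1/(2s)$ elsewhere. Define $\pi_0$ and $\tilde\pi_0$ so that each family sums to one. Then all $\pi_q\ge1/(4s)$. By Cauchy–Schwarz, replacing $\pi$ by the signed weights $\tilde\pi$ changes the mean of any query by at most $n^{-d}$.

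*Matched moments.* Let $P_0=N(0,I_n)\otimes N(0,2I_r)$ be the law of a pair under mode 0. Let $\Lambda(z_q,y)$ be the density of $N(z_q,I)$ relative to $N(0,2I)$. With weights $\tilde\pi$, the signed density relative to $P_0$ is $f_U(u,y)=f(Uu,y)$, where

$$f(z,y)=1+\frac1{2s}\sum_{q=1}^sg_q(z)\big(\Lambda(z_q,y)-1\big).$$

Let $f_j$ be the part of $f$ of Hermite degree $j$ in $z$. Since $\mathbb E_z\Lambda=1$, we have $f_0=1$. By (11), $f_1=\dots=f_d=0$.

Let $\chi$ be any orthonormal Hermite polynomial of degree $j$ in $z$. Jensen's inequality and $\mathbb E_y\Lambda=1$ give

$$\mathbb E_y\big(\mathbb E_z[\chi g_q\Lambda]\big)^2\le\mathbb E[\chi^2g_q^2]\le4\cdot3^j .$$

There are at most $(sr)^j$ such $\chi$, and $\|\tilde\pi_0\|_2\le2$. Hence $\|f_j\|_2^2\le9(3sr)^j$.

Moreover, $\mathbb E_y\Lambda^2=(4/3)^{r/2}e^{|z_q|^2/3}$ has $L^{4/3}$ norm at most $3^r$, and $\|g_q\|_8\le2$. Hölder's inequality gives $\|f-1\|_2^2\le9\cdot3^r$.

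*Hiding the subspace.* Draw $\lceil\exp(n^{1/3})\rceil$ matrices $U$ independently and uniformly. For two of them, each entry of $UU'^T$ exceeds $n^{-3/10}$ in modulus with probability at most $2\exp(-n^{2/5}/2)$. Since $sr\le n^{1/20}$, some outcome has $\|UU'^T\|\le n^{-1/4}$ for all distinct pairs. Fix such a family.

Hermite components of different degrees are orthogonal, and those of degree $j$ are paired through $(UU'^T)^{\otimes j}$. Therefore, in $L^2(P_0)$,

$$|\langle f_U-1,f_{U'}-1\rangle|\le\sum_{j>d}n^{-j/4}\cdot9(3sr)^j\le n^{-d/6}.$$

Let $\omega=3n^{-d/12}$. Suppose that $k$ members of the family satisfy $|\langle\psi,f_U-1\rangle|>\omega/2$ for one query $\psi$. Summing with suitable signs and using Cauchy–Schwarz,

$$k^2\omega^2/4\le9\cdot3^rk+k^2n^{-d/6}.$$

So $k\le9\cdot3^rn^{d/6}\le\exp(n^{1/5})$. For every other member, the mean under $P_0$ is a valid answer, because $n^{-d}\le\omega/2$.

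Answer every query with its mean under $P_0$. For any outcome of the algorithm's randomness, these answers are valid for all but a fraction $\exp(n^{1/4}+n^{1/5}-n^{1/3})$ of the family. This fraction tends to zero, which proves the theorem. □

## 6. DISCUSSION AND CONCLUDING REMARKS

Clustering-based identification has required LDs that are large enough to determine a submodel and small enough to be pure. Once the local fits are coupled, an LD only has to carry enough information to choose among the submodels. For well-separated modes in high dimension one datapoint is enough, and the number of modes can be found in polynomial time without a small-noise assumption. The linkage threshold may be taken anywhere in $[10\varepsilon,\Delta-10\varepsilon)$.

The assumptions limit the scope. The whole state must be measured and excited, so ARX models, whose lagged regressors receive no fresh noise, are not covered. Modes that differ only in their offsets are treated as one. The polynomials and constants are large, and we make no claim of practical efficiency.

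The lower bound concerns statistical queries and randomized switching with $h=1$. It remains open whether convex regions, or a polylogarithmic dwell time, allow polynomial time when $\Gamma$ is only polylogarithmic.
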